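# Outsourcing Can Reduce Any Bounded White-Box Audit of an AI Supply Chain to Black-Box Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

When an AI system is divided among firms, knowledge of it must be assembled from what the firms disclose. Hopkins et al. showed that one way of doing so, composing local explanations by the chain rule, can be unreliable. We determine what the best possible way achieves in the worst case. Our auditor asks each firm arbitrary adaptive questions about its own parameters and receives $C$ bits of truthful answers. We prove that every Boolean circuit of size $s$ can be compiled, in expected time $\mathrm{poly}(s,C)$, into an equivalent two-firm supply chain on which every such audit can be simulated, up to exponentially small error, from $O(C/W)$ black-box queries. Here $W=\mathrm{poly}(s)$ bounds the bits that the firms exchange per prediction and does not depend on $C$. The query bound is optimal up to a constant. For branching programs, which include decision trees and fixed-depth finite-precision networks, one upstream model and one downstream head suffice. No cryptographic assumption is used. The chains are built adversarially for a budget fixed in advance, retained logs count against that budget, and the simulator is computationally unbounded.

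## 1 Introduction

Suppose that a lender scores applications by applying its own model to an embedding bought from a vendor. A regulator wants to know why an applicant was rejected, or whether some rare kind of application always is. Neither firm will hand over its whole model, but both will run any analysis that the regulator requests and report the result honestly. What can the regulator learn?

If the system were built in-house, such cooperation would settle every question, because one firm could inspect all of it. Hopkins et al. [1] asked what changes in a supply chain. They proved that when each actor passes a local linear explanation downstream, errors can grow exponentially with depth, and they cautioned that other kinds of information may suffer too. Their theorem concerns one message format and one rule for combining messages. It leaves open whether richer reports or further rounds of questions can restore the transparency of an in-house model.

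We show that in general they cannot. Any model can be divided between two firms so that a bounded inspection of their parameters reveals only what a proportional number of input-output tests would.

**Our contributions.** In Section 3, we model an audit as an arbitrary conversation of $C$ bits. In Section 4, we state the main theorem: on worst-case chains that exchange $W$ bits per prediction, a budget $C>W$ is worth $\Theta(C/W)$ black-box queries. This holds for every audit objective at once. We derive consequences for hidden behavior and for explanations.

In Section 5, we present the two results behind the theorem. The first says that two firms can share a polynomial so that it is cheap to evaluate, while any short conversation reveals only its remainder modulo a polynomial of low degree. The second encodes a model in polynomials whose remainders reveal only a few predictions. All proofs are in the appendix.

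## 2 Background and Related Work

### 2.1 Auditing a Divided System

Cobbe et al. [2] and Widder and Nafus [3] describe how supply chains limit what any one actor can see. Davis et al. [4] identify access across organizations as a recurring obstacle to system-level audits. Chen et al. [7] propose propagating attributions through a series of separately owned models.

A parallel debate concerns how much access auditors need. Casper et al. [5] argue that black-box access is insufficient, and Goyal, Cen, and Ho [6] measure empirical exchange rates between access, data, and compute. We give the worst-case exchange rate between disclosure and queries when access is granted firm by firm.

### 2.2 Related Work

**Lifting theorems.** Göös, Pitassi, and Watson [8] and Chattopadhyay et al. [9] show how to share a string between two parties so that any conversation can be simulated by reading a few of its bits. Applied to a truth table, these theorems give a version of our result with exponentially large components. Our components have polynomial size, although the model has exponentially many inputs. The proof of Theorem 2 adapts the density-restoring partition of [8] and the treatment of "dangerous values" in [9].

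**Obfuscation and leakage.** Simulation from input-output access is the standard of Barak et al. [10], and the variant with an unbounded simulator is due to Bitansky and Canetti [11]. Bitansky et al. [12] obfuscate programs by dividing them among leaky devices. Goldwasser and Rothblum [13] and Goyal et al. [14] give unconditional compilers against bounded leakage from separate components.

In those unconditional compilers, the cost of one execution grows with the leakage that the execution tolerates. Auditing calls for the opposite regime, since a single explanation can be much longer than the activation it explains. Our components never change, and the audit may be longer than an execution by any polynomial factor. We know of no earlier unconditional, polynomial-size compiler against arbitrary two-party conversations in this regime.

**Backdoors.** White-box undetectable backdoors are known under cryptographic assumptions [15, 16]. Statistically undetectable backdoors of a different kind are known for a particular class of networks [17]. The auditors in those works see all the weights together. Ours does not, and in exchange our guarantee is unconditional and covers every model and every property.

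## 3 Audits as Conversations

### 3.1 Model

A *model* computes a function $f:\{0,1\}^\rho\to\{0,1\}$. Following [1], we view a supply chain as a directed graph of components. We need only paths with two owners.

A *two-firm chain* for $f$ is a sequence of deterministic, stateless maps with
$$f=h_d\circ\cdots\circ h_1 .$$
Firm A owns the odd components and firm B owns the even ones. Each firm holds a string of *parameters*, from which a public polynomial-time program evaluates its components. The *traffic* is the total length of the outputs of $h_1,\dots,h_{d-1}$ in one prediction.

**Definition 1 (Audit).** An audit with budget $C$ is a randomized procedure that asks at most $C$ adaptive questions. Each question names a firm and an arbitrary Boolean function of that firm's parameters, and it is answered truthfully. The auditor's *view* consists of its coins and the answers.

Neither the auditor nor the firms are computationally limited. Questions may depend on earlier answers, so the definition includes every conversation of $C$ bits between the firms.

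### 3.2 Examples

**Example 1 (Component reports).** Each firm analyzes its weights and publishes a model card, benchmark scores, or an interpretability study. The budget is the total length of the reports.

**Example 2 (Passing explanations).** In the protocol of [1], each component receives its input and its parent's explanation, and it computes a new explanation. At finite precision this is an audit, whichever rule is used to combine explanations.

**Example 3 (Running the chain).** The auditor picks $x$ and asks for every intermediate output. With traffic at most $W$, this yields $f(x)$ for $W+1$ bits. On any such chain, an audit can therefore make $\lfloor C/(W+1)\rfloor$ black-box queries.

## 4 What Passing Information Can Reveal

### 4.1 Problem Setup

We consider two kinds of models. Each has a public *architecture* and a size $s\ge\rho\ge2$.

A *circuit* has at most $s$ gates and depth $\Delta$. Each gate applies an arbitrary Boolean function to two distinct wires. The architecture is the wiring, and the gate functions play the role of weights. Circuits capture all finite-precision feedforward networks.

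A *branching program* is a graph on vertices $0,\dots,s$ whose edges go upward and are labeled $1$, $x_i$, or $1-x_i$. Its output is the parity of the number of paths from $0$ to $s$ whose labels all equal $1$. The architecture is just the pair $(\rho,s)$. With polynomial overhead, branching programs capture decision trees and Boolean formulas, and hence finite-precision ReLU networks of any fixed depth.

We fix $\alpha>0$ throughout and allow polynomial bounds to depend on it.

### 4.2 Disclosure Can Be Worth No More Than Testing

**Theorem 1.** *For every architecture there is a number $W=\mathrm{poly}(s)$ with the following property. For every budget $1\le C\le2^\rho$, a randomized compiler running in expected time $\mathrm{poly}(s,C)$ turns any model $f$ of that architecture into a two-firm chain such that:*

1. *The chain computes $f$ exactly, with traffic at most $W$.*
2. *For circuits, it has $2\Delta+2$ components. For branching programs, it has two components and at most $C^{1+\alpha}\,\mathrm{poly}(s)$ bits of parameters.*
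3. *For every audit with budget $C$, there is a computationally unbounded simulator that makes at most $4000\,C/W$ queries to $f$. For every $f$ of that architecture, its output is within total variation distance $2^{-\rho}$ of the auditor's view. The law of the view includes the compiler's randomness.*

The proof is in Appendix A. By Example 3, the query bound is optimal up to the constant. Thus **on these chains, no scheme of documentation, explanation, or interrogation improves on running the system by more than a constant factor.** When $C<W/4000$, the simulator makes no queries at all.

Two restrictions are unavoidable. First, the parameters must be longer than the budget. Otherwise one firm could send its parameters to the other, which could then answer any question. Second, logs of past predictions must count against the budget, at up to $W$ bits each. A downstream firm with a log of every input would know $f$.

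The theorem also assumes that the firms hold only the compiled parameters, and not the original model or the compiler's coins. It describes what deliberate outsourcing can achieve. It makes no claim about chains produced by ordinary training.

### 4.3 Consequences

Theorem 1 turns any black-box query lower bound for a family of models with a common architecture into a disclosure lower bound. We give two instances, both for the chains of Theorem 1 and audits with budget $C$.

**Corollary 1 (Hidden behavior).** *Let $f$ be a model. Let $f'$ be a random model of the same architecture with $\Pr[f'(x)\ne f(x)]\le\delta$ for every $x$. Then the auditor's views of the two chains are within total variation distance $4000\,\delta C/W+2^{1-\rho}$.*

For instance, $f'$ may reverse the decision whenever $k$ fixed features match a secret random string, with $f$ padded to the same architecture. Then $\delta=2^{-k}$, so **truthful answers about the weights can leave a backdoor statistically invisible.** The case $\delta=0$ is a strong form of the non-modularity discussed in [1]: the auditor cannot tell which of two equivalent models was used.

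For explanations, let $x$ indicate which features of a given instance are perturbed. The local linear explanation is the least-squares coefficient vector
$$E(f)=\mathbb E_x\big[f(x)(2x-\mathbf 1)\big],$$
where $x$ is uniform. As in [1], we measure fidelity by cosine similarity.

**Corollary 2 (Explanations).** *For odd $\rho$, there is a distribution over branching programs of size $O(\rho^2)$ on whose two-component chains any audit's estimate $\hat E$ satisfies*
$$\mathbb E\cos\big(\hat E,E(f)\big)\le75\sqrt{\frac{C}{\rho W}}+2^{1-\rho}.$$
*Conversely, on any chain with traffic at most $W<C$, some audit achieves*
$$\mathbb E\|\hat E-E(f)\|_2^2\le\frac{\rho}{\lfloor C/(W+1)\rfloor}.$$

In this setting, **the worst-case price of a faithful explanation is of order $\rho W$ bits.** Depth matters only through the traffic.

## 5 Building the Chain

The chain must answer $2^\rho$ inputs with far fewer parameters, so it has to reuse randomness across inputs. An auditor who can compute on the parameters might exploit that reuse. We control it by storing the model in univariate polynomials and identifying everything a conversation can learn about them.

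### 5.1 Conversations Reveal Only Remainders

Let $\mathbb K$ be a field of size $Q=2^\kappa$. To share $p\in\mathbb K[Y]$, we give the firms vectors $A,B\in\mathbb K[Y]^{1000}$ with
$$\langle A,B\rangle:=\sum_iA_iB_i=p .$$
Firm B can compute $p(y)$ from the message $A(y)$. This message has $1000\kappa$ bits, whatever the degree of $p$.

**Theorem 2.** *Let $1\le C\le Q$, $\tau=\lceil C/\kappa\rceil$, and $m\ge2\tau$. Given $p$ of degree at most $m$, one can sample in expected polynomial time vectors $A,B$ with entries of degree at most $m$ and $\langle A,B\rangle=p$, such that the following holds.*

*Every audit of $(A,B)$ with budget $C$ has a simulator that adaptively chooses nonzero polynomials $g_1\mid g_2\mid\cdots$ of degree at most $\tau$ and sees only the remainders $p\bmod g_i$. For every $p$, its output is within total variation distance $1/Q$ of the view.*

The proof is in Appendix B. Remainders include derivatives and values at points of extension fields, both of which the firms really can compute cheaply. The encoding of the model must therefore withstand them.

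### 5.2 Remainders Reveal Only Predictions

Let $\mathbb F=\mathbb F_{2^n}$, and identify $\{0,1\}^\rho$ linearly with an $\mathbb F_2$-subspace $\mathcal X\subseteq\mathbb F$. Given $P\le2^{n-\rho}$, fix $\xi_1=0,\xi_2,\dots,\xi_P$ in distinct cosets of $\mathcal X$. A polynomial $g$ *covers* $x\in\mathcal X$ if $g(x+\xi_j)=0$ for all $j$. A nonzero $g$ covers at most $\deg(g)/P$ inputs.

For discrete random variables, write $U\succeq_\varepsilon V$ if $\Pr[U=\omega]\ge(1-\varepsilon)\Pr[V=\omega]$ for all $\omega$.

**Theorem 3.** *Fix an architecture. Let $R=\Delta+1$ for circuits and $R=1$ for branching programs. There are positive integers $\ell,P_0=\mathrm{poly}(s)$ such that the following holds for $P=2RP_0$, every $t\ge1$, and every $n\ge\rho+\log_2P$.*

*A randomized $\mathrm{poly}(s,t,n)$-time encoder maps $f$ to a string $\zeta$ and a vector $\mathbf p\in\mathbb F[Y]^\ell$ such that:*

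1. *The value $f(x)$ can be computed in polynomial time from $x$, $\zeta$, the values of $\mathbf p$ at the points $x+\xi_j$, and its values at $P_0$ or fewer points of $\mathbb F$ chosen in $R$ rounds. The values at $x+\xi_j$ are not needed to choose those points.*
2. *There is a random pair $(\tilde\zeta,\tilde{\mathbf p})$, of unrestricted degree, such that for every nonzero $g\in\mathbb F[Y]$ of degree at most $t$,*
$$(\zeta,\mathbf p\bmod g)\succeq_\varepsilon(\tilde\zeta,\tilde{\mathbf p}\bmod g),\qquad\varepsilon=24st^2/2^n .$$
*The law of the right side depends on $f$ only through its values on the inputs covered by $g$.*
3. *For branching programs, the degrees and the length of $\zeta$ are at most $t^{1+\alpha}\,\mathrm{poly}(s,n)$.*

The proof is in Appendix C. We garble the model using polynomials as the randomness, so that each point $x$ carries its own garbled copy. We then lock the input labels so that the copy at $x$ can be run only on the input $x$.

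## 6 Conclusion

Honest cooperation by every firm does not guarantee insight into the system that the firms form together. For every model and disclosure budget in our range, there is an equivalent supply chain of polynomial size on which inspection amounts to testing. A transparency rule that promises more must go outside this model. It might require joint access to the components, records of how they were produced, or restrictions on their form. Which restrictions suffice is an open question, as is whether two components are enough for all circuits.

# Appendix

## A Proof of Theorem 1 and Its Corollaries

**The compiler.** Take $R,\ell,P_0,P$ from Theorem 3, and set
$$t=\ell C,\qquad n=3\rho+\lceil\log_2(48s\ell^2P)\rceil,\qquad\kappa=n\ell,\qquad W=2000P\kappa .$$
Then $W$ does not depend on $C$. Since $C\le2^\rho$, we have $\varepsilon\le2^{-\rho-1}$.

Let $\mathbb K$ be the extension of $\mathbb F$ of degree $\ell$. Its size $Q=2^\kappa$ satisfies $Q\ge2^{\rho+1}\ge C$. Encode $f$ as $(\zeta,\mathbf p)$, and use a basis of $\mathbb K$ over $\mathbb F$ to regard $\mathbf p$ as one polynomial $p\in\mathbb K[Y]$. Share $p$ by Theorem 2, taking $m$ to be the larger of $2\tau$ and the encoder's degree bound. The firms receive $(\zeta,A)$ and $(\zeta,B)$.

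**The chain.** Each decoding round uses two components. Firm A receives $x$ and the values of $p$ read so far. It determines the points $y$ for this round and appends the vectors $A(y)$. Firm B determines the same points and replaces each $A(y)$ by $p(y)=\langle A(y),B(y)\rangle$. The points $x+\xi_j$ are read in the last round, after which B outputs $f(x)$.

Each of the $2R-1$ messages carries at most $\rho+P_0\kappa\le2P_0\kappa$ bits of state. The appended vectors total at most $1000\kappa(P_0+P)$ bits. The traffic is therefore at most $2P\kappa+1500P\kappa\le W$. Together with part 3 of Theorem 3, this proves parts 1 and 2.

**The simulator.** Treat $\zeta$ as public and apply Theorem 2. Up to error $1/Q$, the view is produced by an algorithm that sees $\zeta$ and nested remainders $p\bmod g_i$, where $\deg g_i\le\tau\le C$.

Let $N(g)\in\mathbb F[Y]$ be the product of the $\ell$ Galois conjugates of $g\in\mathbb K[Y]$. If $\deg g\le\tau$, then $\deg N(g)\le t$. The remainder $\mathbf p\bmod N(g)$ determines $p\bmod g$. The polynomials $g$ and $N(g)$ have the same roots in $\mathbb F$, so they cover the same inputs.

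Now run the algorithm on $(\tilde\zeta,\tilde{\mathbf p})$ instead, with $\tilde p$ the corresponding polynomial over $\mathbb K$. For fixed coins, a particular run occurs exactly when the public string and the remainder modulo that run's last query take particular values. By Theorem 3, each run has real probability at least $1-\varepsilon$ times its new probability. The output therefore changes by at most $\varepsilon$ in total variation.

The new experiment can be generated from queries to $f$. The law of $\tilde\zeta$ does not depend on $f$, as the case $g=1$ shows. When the algorithm asks for $g_i$, query $f$ on the inputs covered by $g_i$. Their values determine the joint law of $(\tilde\zeta,\tilde p\bmod g_i)$. Sample the answer from this law, conditioned on $\tilde\zeta$ and the earlier remainders.

The covered sets are nested, so there are at most $\lfloor\tau/P\rfloor$ queries in total. If $C\le\kappa$, this number is zero. Otherwise it is at most $2C/(\kappa P)=4000\,C/W$. The total error is at most $1/Q+\varepsilon\le2^{-\rho}$. ∎

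**Proof of Corollary 1.** Run the simulator on $f$ and $f'$ with the same coins. The runs agree unless $f'$ differs from $f$ at a point queried in the run on $f$. This has probability at most $4000\,\delta C/W$. Add the two simulation errors. ∎

**Proof of Corollary 2.** Choose $\theta\in\{0,1\}^\rho$ uniformly. Let $f_\theta(x)=1$ when $x$ agrees with $\theta$ in most coordinates. Counting agreements gives a branching program of size $O(\rho^2)$. By symmetry, $E(f_\theta)$ is a positive multiple of $2\theta-\mathbf 1$.

With fixed coins, a simulator making $T$ queries leads to at most $2^T$ estimates. The cosine between any fixed estimate and $2\theta-\mathbf 1$ is sub-Gaussian with variance proxy $1/\rho$ (the zero estimate has cosine $0$). The expected maximum of these cosines is at most $\sqrt{2T\ln2/\rho}$. Substitute $T\le4000\,C/W$, and note that the simulation error changes the expectation by at most $2^{1-\rho}$.

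For the converse, average $f(x)(2x-\mathbf 1)$ over $\lfloor C/(W+1)\rfloor$ uniform inputs. Each coordinate of each sample has variance at most $1$. ∎

## B Proof of Theorem 2

The simulator maintains a set of possible vectors for each firm. While the remainders of these vectors are well spread, the next message is almost independent of $p$. When some remainder becomes too concentrated, the simulator fixes it, asks for the matching remainder of $p$, and divides by the modulus. The quotient is a smaller problem of the same form.

**Notation.** Let $w=1000$. Let $V_d$ be the space of homogeneous polynomials (forms) of degree $d$ in two variables over $\mathbb K$. Thus $\dim V_d=d+1$ and $V_{-1}=0$. For a nonzero form $h$ of degree $r\le d+1$, a *class modulo $h$* is a coset of $hV_{d-r}$ in $V_d$. There are $Q^r$ classes. Classes of vectors are taken coordinatewise.

A random vector in $V_d^w$ is *$\sigma$-spread* if, for all $r\le d+1$, each class modulo each nonzero form of degree $r$ has probability at most $Q^{-\sigma r}$.

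We homogenize so that $A,B\in V_m^w$ and $p\in V_{2m}$. Suppose that a form $g$ has degree $r\le\tau$ and dehomogenization $\bar g$. The quotient of $p$ by $\bar g$ has degree at most $m\le2m-r$. Hence the ordinary remainder $p\bmod\bar g$ determines the class of $p$ modulo $g$, and it suffices to query such classes.

For a linear functional $\Lambda$ on $V_D$, let $\chi_\Lambda(z)=(-1)^{\mathrm{Tr}\,\Lambda(z)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. The *order* of $\Lambda$ is the least degree $r$ of a nonzero form $h$ with $\Lambda(hV_{D-r})=0$. Only the zero functional has order $0$, and counting dimensions gives $r\le(D+2)/2$.

Up to scalars, there are at most $2Q^r$ nonzero forms of degree $r$. So at most $2Q^{2r}$ functionals have order $r$, and at most $3Q^{2r}$ have order at most $r$.

In the next two lemmas, $D=d_1+d_2$, and the positive integers $d_1+1$ and $d_2+1$ are within a factor of two of each other.

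**Lemma 1.** *Let $a\in V_{d_1}^w$ and $b\in V_{d_2}^w$ be $900$-spread. Let $\phi\in[-1,1]$ be random, with $(b,\phi)$ independent of $a$. If $\Lambda$ has order $r\ge1$, then*
$$\mathbb E_a\Big|\mathbb E_{b,\phi}\big[\phi\,\chi_\Lambda(\langle a,b\rangle)\big]\Big|\le Q^{-200r}.$$

*Proof.* Consider the pairing $(a_0,b_0)\mapsto\Lambda(a_0b_0)$ on $V_{d_1}\times V_{d_2}$. Let $k$ be its rank and $K_1,K_2$ its kernels. Let $M_1$ and $M_2$ be the largest probabilities of a value of $a\bmod K_1^w$ and of $b\bmod K_2^w$. By Cauchy–Schwarz and Parseval's identity, the square of the left side is at most $Q^{wk}M_1M_2$.

First suppose that $r\le\min(d_1,d_2)+1$, and let $h$ witness the order. We claim that $K_i=hV_{d_i-r}$, a classical fact going back to Sylvester. One inclusion is immediate. For the other, let $0\ne a_0\in K_1$, and let $h'=\gcd(a_0,h)$ have degree $e$. By a dimension count, coprime forms of degrees $i$ and $j$ generate all forms of degree at least $i+j-1$. Since $r\le d_2+1$, this gives
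$$a_0V_{d_2}+hV_{D-r}=h'V_{D-e}.$$
The functional $\Lambda$ vanishes on this space, so $e=r$ and $h\mid a_0$. The argument for $K_2$ is the same. Thus $k=r$ and $Q^{wk}M_1M_2\le Q^{-800r}$.

Otherwise, assume by symmetry that $d_1\le d_2$. Since $r>d_1$, we have $K_1=0$. Hence $k=d_1+1$ and $\dim K_2=d_2-d_1$. Spreadness at the top degree bounds point probabilities, so
$$Q^{wk}M_1M_2\le Q^{1000(d_2+1)-900(D+2)}\le Q^{-200(D+2)}\le Q^{-400r},$$
where we used $d_2+1\le\frac23(D+2)$. ∎

Set $\eta=Q^{-90}$.

**Lemma 2.** *Let $a\in V_{d_1}^w$ be $900$-spread. Let $(b,v)\in V_{d_2}^w\times V_D$ be independent of $a$, with $b$ being $949$-spread. Put $G=\langle a,b\rangle+v$. There is a function $\Psi\ge0$ with $\mathbb E\Psi(a)\le\eta^2$ such that, for every value of $a$, every nonzero form $h$ of degree $r\le D+1$, and every $z\in V_D$:*

1. $\big|Q^r\Pr_{b,v}[G\equiv z\bmod h]-1\big|\le\Psi(a)$.
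2. *If $\Psi(a)\le\eta$, then $b$ conditioned on $G\equiv z\bmod h$ is $900$-spread.*

*Proof.* Let $\mathcal C_j$ be the family of classes in $V_{d_2}^w$ modulo forms of degree $j$. Then $|\mathcal C_j|\le2Q^{1001j}$, and $\mathcal C_0$ consists of the whole space. Define
$$\Psi(a)=\sum_{j=0}^{d_2+1}Q^{1000j}\sum_{S\in\mathcal C_j}\ \sum_{\mathrm{ord}\,\Lambda>11j}\Big|\mathbb E_{b,v}\big[\mathbf 1_{b\in S}\,\chi_\Lambda(G)\big]\Big|.$$
By Lemma 1,
$$\mathbb E\Psi(a)\le\sum_{j\ge0}2Q^{2001j}\cdot4Q^{-198(11j+1)}\le16Q^{-198}\le\eta^2 .$$
Fourier inversion gives
$$\Pr[b\in S,\ G\equiv z\bmod h]=Q^{-r}\sum_{\Lambda:\ \Lambda(hV_{D-r})=0}\chi_\Lambda(z)\,\mathbb E\big[\mathbf 1_{b\in S}\,\chi_\Lambda(G)\big].$$
Taking $S$ to be the whole space proves part 1.

Now let $S\in\mathcal C_j$ with $j\ge1$, and suppose that $\Psi(a)\le\eta$. The terms of order at most $11j$ contribute at most $3Q^{22j}Q^{-949j}$ to the sum. The others contribute at most $\eta Q^{-1000j}$. By part 1, the conditional probability of $S$ is at most $8Q^{-927j}\le Q^{-900j}$. ∎

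Call $a$ *safe* if $\Psi(a)\le\eta$. By Markov's inequality, $a$ is safe with probability at least $1-\eta$.

**The state.** For now, let $(A,B)$ be uniform among all solutions of $\langle A,B\rangle=p$. Fix the auditor's coins. Insert dummy bits so that the firms alternate for $2C$ rounds, sending one bit per round.

The simulator keeps a set $\mathcal S$ of vectors for the firm about to speak and a set $\mathcal L$ for the listener. It also keeps forms $g,p_0$ with $\deg g\le\tau$ and $p\equiv p_0\bmod g$, together with maps
$$(a,u):\mathcal S\to V_{d_1}^w\times V_D,\qquad(b,v):\mathcal L\to V_{d_2}^w\times V_D .$$
Here $d_1,d_2\le m$ and $D=d_1+d_2=2m-\deg g$. The following invariants hold.

- The maps $a$ and $b$ are injective.
- Under the uniform distributions, $a$ is $900$-spread and $b$ is $949$-spread.
- Every pair in $\mathcal S\times\mathcal L$ produces the transcript so far and satisfies
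$$\langle A,B\rangle=p_0+g\cdot\big(\langle a,b\rangle+u+v\big).\tag{1}$$

Initially both sets are $V_m^w$, the maps $a,b$ are identities, $g=1$, and $p_0=u=v=0$. Since $\deg g\le m/2$, the dimension condition of the lemmas always holds.

**One round.** Split $\mathcal S$ according to the bit that the speaker would send. Partition each half greedily as follows. Let $\mathcal S'$ be what remains of the half. Choose the largest $r\in\{0,\dots,d_1+1\}$ such that some class of the pair $(a,u)$, modulo some form $h$ of degree $r$, contains at least a $Q^{-950r}$ fraction of $\mathcal S'$. The value $r=0$ always qualifies. Remove this class as one part, record $\theta=|\mathcal S'|/|\mathcal S|$ for it, and repeat.

On a part we can write $a=a_*+ha'$ and $u=u_*+hu'$, with $a_*,u_*$ fixed. Consider a class of $(a',u')$ modulo a form $h'$ of degree $j\le d_1-r+1$. It is a class of $(a,u)$ modulo $hh'$. By the maximality of $r$, it contains at most a $Q^{-950j}$ fraction of the part. Summing over the $Q^j$ classes of $u'$ shows that $a'$ is $949$-spread.

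The simulator draws a uniform element of $\mathcal S$, takes the part $\mathcal S_*$ containing it, and records the corresponding bit. If $\deg(gh)>\tau$, it aborts. Otherwise it queries $p\bmod gh$, which yields a representative $z$ of $(p-p_0)/g$ modulo $h$. It sets
$$\mathcal L_*=\{\text{elements of }\mathcal L\text{ with }\langle a_*,b\rangle+u_*+v\equiv z\bmod h\}.$$
It aborts unless $|\mathcal L_*|\ge Q^{-2r}|\mathcal L|$ and $b$ is $900$-spread on $\mathcal L_*$.

On $\mathcal L_*$, define $v'=(\langle a_*,b\rangle+u_*+v-z)/h$. Then (1) becomes
$$\langle A,B\rangle=(p_0+gz)+gh\cdot\big(\langle a',b\rangle+u'+v'\big).$$
So the invariants hold on $\mathcal S_*$ and $\mathcal L_*$, with speaker and listener exchanged.

**Accuracy.** Define the *real process* by the same steps, using the speaker's true vector in place of a fresh uniform one. By (1), any solution in $\mathcal S_*\times\mathcal L$ lies in $\mathcal S_*\times\mathcal L_*$. By induction, given the history of the real process, the true pair is uniform on the solutions in $\mathcal S\times\mathcal L$.

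The probability of a given speaker's vector is therefore proportional to
$$\Pr_{\mathcal L}\big[\langle a,b\rangle+v=(p-p_0)/g-u\big].$$
Apply part 1 of Lemma 2 with $r=D+1$. This quantity is at least $(1-\eta)Q^{-D-1}$ for safe $a$, and its average over $\mathcal S$ is at most $(1+\eta)Q^{-D-1}$. Each vector with safe $a$ thus has probability at least $(1-2\eta)/|\mathcal S|$. The speaker's vector is consequently within $3\eta$ of uniform, and the two processes can be coupled to agree except with probability $6C\eta$.

**Aborts are rare.** By Lemma 2, the tests on $\mathcal L_*$ pass whenever the sampled $a$ is safe. They therefore cause an abort with total probability at most $2C\eta$.

For the degree test, use the potential
$$\Phi=w(D+2)\kappa-\log_2|\mathcal S|-\log_2|\mathcal L| .$$
It starts at zero, and injectivity keeps it nonnegative. Passing to $\mathcal S_*$ lowers $D$ by $r$ and changes $\Phi$ by at most $\log_2(1/\theta)-50r\kappa$. Passing to $\mathcal L_*$ adds at most $2r\kappa$. So if the sum of the degrees $r$ ever exceeds $\tau$, then
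$$\prod_{\text{rounds}}\theta^{-1/2}\ge Q^{24(\tau+1)}\ge2^{24C}Q^{24}.$$

In each round, given the past, $\Pr[\theta\le\gamma]\le2\gamma$ for every $\gamma$. Indeed, within each half, the parts with $\theta\le\gamma$ together form one remainder set $\mathcal S'$ of size at most $\gamma|\mathcal S|$. It follows that $\mathbb E\theta^{-1/2}\le2\sqrt2<3$. Taking $\theta=1$ after an abort, the product has expectation at most $9^C$. The degree test thus causes an abort with probability at most $Q^{-24}$.

**Sampling.** Draw uniform vectors $A$ until the linear map $B\mapsto\langle A,B\rangle$ is onto $V_{2m}$. Then draw a uniform solution $B$. By Lemma 2, every $A$ that is safe in the initial state passes this test, so the expected time is polynomial.

The result is the uniform distribution on solutions, conditioned on $A$ passing the test. By the accuracy argument, this event has probability at least $1-3\eta$. The total error is at most $(8C+3)\eta+Q^{-24}\le1/Q$. ∎

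## C Proof of Theorem 3

**Notation.** Throughout, $g\in\mathbb F[Y]$ is monic of degree at most $t$, and $e_y$ is the multiplicity of a root $y\in\overline{\mathbb F}$. Let $Z_{i,c}=\{x\in\mathcal X:x_i=c\}$. Let $g_{i,c}$ be the largest monic divisor of $g$ whose roots all lie in $Z_{i,c}$.

An irreducible polynomial is *valid* if it equals $Y-x$ for some $x\in\mathcal X$. We specify the polynomials marked with a tilde by their remainders modulo $\varphi^t$, for all monic irreducible $\varphi$ of degree at most $t$. The Chinese remainder theorem permits this, and it determines their remainders modulo every $g$. Let $\tilde f$ be the constant $f(x)$ at each valid $Y-x$, and $0$ at every other $\varphi$.

A *random polynomial* is uniform of degree less than $t$ unless stated otherwise. Its remainders modulo the maximal prime-power factors $\varphi^e$ of $g$ are uniform and independent.

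We twice use the following fact. Let $\Phi_1,\Phi_2$ be linear maps of a uniform vector, with $\Phi_2$ surjective on $\ker\Phi_1$. Then the value of $\Phi_2$ is uniform and independent of the value of $\Phi_1$. The hypothesis is a rank condition, so it may be checked over $\overline{\mathbb F}$.

### C.1 Garbling with Polynomials

For vectors of polynomials $L_{i,c}$ (the *labels*), a vector $T$, and a polynomial $\mu$, write
$$[L,T,\mu]_g=\big((L_{i,c}\bmod g_{i,c})_{i,c},\ T\bmod g,\ \mu\bmod g\big).$$
At a valid factor $Y-x$, this shows only the labels $L_{i,x_i}$. At other factors it shows no labels.

**Lemma 3.** *One can efficiently sample $(L,T,\mu)$, consisting of $\mathrm{poly}(s)$ polynomials of degree $O(t^2)$, or $O(t)$ for branching programs, such that:*

1. *The value $f(x)+\mu(x)$ is efficiently computable from the $L_{i,x_i}(x)$, from $T(x)$, and from the values of $T$ at $s$ or fewer points chosen in $R-1$ further rounds.*
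2. *There is a random $(\tilde L,\tilde T,\tilde\sigma)$, whose law does not depend on $f$, with $[L,T,\mu]_g\succeq_\varepsilon[\tilde L,\tilde T,\tilde\sigma+\tilde f]_g$ for every $g$.*

*Proof for branching programs.* We use the encoding of [20, 21], with $T$ empty. Add the identity to the program's adjacency matrix, then delete the last row and first column. This gives an $s\times s$ matrix $M(x)=M_0+\sum_ix_iM_i$ over $\mathbb F_2$. By the cofactor formula for the inverse, $\det M(x)=f(x)$.

This matrix lies in the set $\mathcal H$ of matrices with ones on the subdiagonal and zeros below it. Over any commutative ring of characteristic two, adding a scalar to the top right entry of a matrix in $\mathcal H$ adds that scalar to its determinant. Multiplying on either side by an upper unitriangular matrix preserves both $\mathcal H$ and the determinant.

These multiplications can clear every entry except the subdiagonal and the top right corner. Row operations clear the first $s-1$ columns above the subdiagonal, and column operations then clear the rest of the last column. The orbits are therefore exactly the level sets of the determinant, and they all have the same size over a finite ring.

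Let $\mu$ be a random polynomial, and let $M_0'$ be $M_0$ with $\mu$ added to its top right entry. Let $U_1,U_2$ be upper unitriangular with random polynomial entries. Let $S_1,\dots,S_\rho$ be matrices of random polynomials, conditioned to have sum zero. Set
$$L_{i,c}=U_1\big(cM_i+\mathbf 1_{i=1}M_0'\big)U_2+S_i .$$
Then $\det\sum_iL_{i,x_i}(x)=f(x)+\mu(x)$, which proves part 1.

Modulo a valid factor $(Y-x)^e$ of $g$, the visible labels are uniform subject to their sum lying in $\mathcal H$. Moreover, $\mu$ equals the determinant of that sum plus $f(x)$. Modulo any other factor, only the uniform remainder of $\mu$ is visible. Distinct factors are independent.

At a valid $\varphi$, draw the visible labels $\tilde L$ from this law and let $\tilde\sigma$ be the determinant of their sum. At other $\varphi$, take $\tilde\sigma$ uniform. Make these choices independently, and set all invisible labels to zero. Part 2 then holds with equality of laws. ∎

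*Proof for circuits.* We adapt garbled circuits with masked wire values [18, 19].

**Construction.** Each wire $w$ receives random polynomials $k_{w,0},k_{w,1},\nu_w$. Put $L_{w,c}=(k_{w,c},\nu_w+c)$. The labels in the lemma are those of the input wires, and $\mu$ is $\nu_w$ for the output wire.

Each gate $\gamma$, with input wires $u,v$ and output wire $w$, receives a pair $H_\gamma$ of independent uniform polynomials of degree less than $5t$. For each *row* $(a,b)\in\{0,1\}^2$, define a *pointer* and a ciphertext by
$$\pi_{ab}=k_{u,a}+k_{v,b},\qquad c_{ab}=L_{w,\gamma(a,b)}+H_\gamma(\pi_{ab}).$$
We call the composition $H_\gamma(\pi_{ab})$ the *pad* of the row. The gate's table is the multilinear polynomial
$$T_\gamma(S,S')=\sum_{a,b}(1+a+S+\nu_u)(1+b+S'+\nu_v)\,c_{ab}.$$
It satisfies $T_\gamma(\nu_u+a,\nu_v+b)=c_{ab}$. For fixed $\nu_u,\nu_v$, its coefficients are in bijection with the four ciphertexts. Let $T$ list these coefficients and all the $H_\gamma$.

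Given the two incoming labels evaluated at $x$, the decoder obtains $c_{ab}(x)$ from $T(x)$. It reads $H_\gamma$ at the point $\pi_{ab}(x)$ and recovers the outgoing label at $x$. After $\Delta$ rounds it has $f(x)+\mu(x)$, which proves part 1.

**The ideal law.** Draw the $H_\gamma$ as above. Independently at each valid $\varphi=Y-x$, draw a uniform pair $(k_w,\sigma_w)$ for every wire. Use these pairs as the visible input labels. Draw each table uniformly subject to
$$T_\gamma(\sigma_u,\sigma_v)=(k_w,\sigma_w)+H_\gamma(k_u+k_v).\tag{2}$$
Let $\tilde\sigma$ be $\sigma_w$ for the output wire. At every other $\varphi$, draw the tables and $\tilde\sigma$ uniformly. Set invisible labels to zero. This law depends only on the wiring.

**Comparison.** Fix $g$ and work modulo its factors. At a valid factor $Y-x$, call a key or row *active* if it is used when the circuit runs on $x$. At other factors, nothing is active. Condition on all the masks $\nu_w$ and all active keys. The active labels are independent and uniform, like the ideal pairs $(k_w,\sigma_w)$. The inactive keys remain independent and uniform.

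For each gate, list the values $\pi_{ab}(y)$ over all four rows and all distinct roots $y$ of $g$. Call the inactive keys *good* if two conditions hold for every gate.

- Each inactive entry differs from every other entry and from every root of $g$.
- Each inactive entry has $\pi_{ab}'(y)\ne0$ whenever $e_y\ge2$.

There are at most $4t\cdot5t+4t\le24t^2$ ways to fail per gate. We check that each has probability at most $2^{-n}$.

An inactive entry is uniform in the field $\mathbb F(y)$, and so is its derivative when $e_y\ge2$. This handles derivatives and collisions with fixed values. Entries at non-conjugate roots are independent. At a single irreducible factor, the pointers of distinct inactive rows are pairwise independent. The remaining case is one row at two distinct conjugate roots. Equality then forces $\pi_{ab}(y)$ into a fixed proper subfield of $\mathbb F(y)$ containing $\mathbb F$, which has probability at most $2^{-n}$. The keys are therefore good with probability at least $1-\varepsilon$.

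Fix good keys, and consider one coordinate $H$ of one $H_\gamma$ over $\overline{\mathbb F}$. By Hermite interpolation, we can make $H$ vanish to order $e_y$ at each root $y$ and at each active entry belonging to $y$. At the same time, we can prescribe its first $e_y$ Taylor coefficients at each inactive entry belonging to $y$. These are at most $5t$ compatible conditions. By the derivative condition, prescribing those coefficients prescribes $H(\pi_{ab})\bmod(Y-y)^{e_y}$ arbitrarily.

Hence the inactive pads are jointly uniform and independent of the active pads and of all $H_\gamma\bmod g$. The tables are then uniform subject to (2) at valid factors, and uniform elsewhere. Finally, $\mu$ equals $\sigma_w+f(x)$ for the output wire at valid factors, and it is uniform elsewhere. For all good keys, the visible data thus have the ideal conditional law. Averaging proves part 2. ∎

### C.2 Locking the Labels

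We must now make the label $L_{i,c}$ available exactly at the points of $Z_{i,c}$. We use a family of linear maps that isolates a point in every small set.

**Lemma 4.** *There are $J=\mathrm{poly}(\rho)$ efficiently computable $\mathbb F_2$-linear maps $\lambda_j$ on $\mathcal X$, with $J$ independent of $t$, whose ranges have size at most $K=t^{1+\alpha}\,\mathrm{poly}(\rho)$. Every nonempty $S\subseteq\mathcal X$ with $|S|\le t$ has an element $x$ and an index $j$ with $\lambda_j(x)\notin\lambda_j(S\setminus\{x\})$.*

*Proof.* We use the following consequence of [22, Theorem 3.3]. Let $I$ be irreducible of degree $\rho$ over $\mathbb F_q$. For a polynomial $x$ of degree less than $\rho$ and for $j\in\mathbb F_q$, put
$$\lambda_j(x)=\big((x^{h^i}\bmod I)(j)\big)_{0\le i<k}.$$
Then $\sum_j|\lambda_j(S)|\ge(q-\rho hk)|S|$ whenever $|S|\le h^k$.

Let $u$ be the least power of two with $u\ge4\rho^2$. Take $h=u^{\lceil1/\alpha\rceil}$ and $q=uh$. Let $k\ge1$ be least with $h^k\ge\min(t,2^\rho)$, so that $k\le\rho$. View inputs as polynomials with coefficients in $\{0,1\}$.

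The maps are $\mathbb F_2$-linear because $h$ is a power of two, as observed in [23]. Their ranges have size at most $q^k\le(ht)^{1+\alpha}$. If no point of $S$ were isolated, the sum would be at most $q|S|/2$. But it is at least $3q|S|/4$. ∎

**Lemma 5.** *Fix $Z=Z_{i,c}$. One can efficiently sample a polynomial $\Pi$, at most $J\rho$ auxiliary polynomials, and a list of at most $JK$ field elements, with all degrees less than $(\rho+1)t+K$, such that:*

1. *For $x\in Z$, the value $\Pi(x)$ is efficiently computable from the list and from the auxiliary polynomials at $J\rho$ or fewer points determined by $x$.*
2. *For every $g$, write $g=g_{i,c}\,g'$. Then $\Pi\bmod g'$ is uniform, even given the list, the auxiliary polynomials modulo $g$, and $\Pi\bmod g_{i,c}$.*

*Proof.* Let $N_j=Z_{i,0}\cap\ker\lambda_j$. The set $Z$ is a union of at most $K$ cosets of $N_j$. Fix a basis of $N_j$ and a representative of each of these cosets.

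Draw independent uniform polynomials $r_j$ of degree less than $(\rho+1)t+K$, and set $\Pi=\sum_jr_j$. The list contains the values of $r_j$ at its representatives. The auxiliary polynomials are
$$r_j(Y+\beta)-r_j(Y),\qquad\beta\text{ in the basis of }N_j .$$
For $x\in Z$, walk from the representative of $x+N_j$ to $x$ along basis vectors. The auxiliary values along the walk telescope and give $r_j(x)$. This proves part 1.

For part 2, work over $\overline{\mathbb F}$. Any nonempty set of roots of $g'$ has an element $y$ and an index $j$ such that $y+N_j$ contains no other element of the set. To see this, intersect the set with a coset of $\mathcal X$ that it meets, translate into $\mathcal X$, and apply Lemma 4. Remove such elements one at a time and reverse the order. This lists the roots of $g'$ as $y_1,y_2,\dots$, so that for each $k$ some coset $y_k+N_j$ contains no earlier root.

Fix such $k$ and $j$, and any polynomial $\psi(X)$. The coset $y_k+N_j$ is disjoint from $Z$, because $y_k\notin Z$. Set the other $r_{j'}$ to zero. Choose $r_j$ to vanish at its representatives and to satisfy
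$$r_j(y+\beta+X)\equiv\begin{cases}\psi(X)&\text{if }y\in y_k+N_j,\\0&\text{otherwise}\end{cases}\pmod{X^{e_y}}$$
for every root $y$ of $g$ and every $\beta$ that is zero or a basis vector of $N_j$.

At any one point, all these conditions are truncations of the same series, which is $\psi$ on the coset and $0$ off it. There are at most $(\rho+1)t+K$ conditions, so Hermite interpolation supplies $r_j$.

For this choice, the list is zero, the auxiliary polynomials vanish modulo $g$, and $\Pi$ vanishes modulo $g_{i,c}$. Moreover, $\Pi$ vanishes to the required order at $y_1,\dots,y_{k-1}$ and has the arbitrary expansion $\psi$ at $y_k$. By triangularity, such choices span all remainders modulo $g'$. The linear-algebra fact at the start of this appendix gives part 2. ∎

### C.3 The Encoder

Sample $(L,T,\mu)$ by Lemma 3. To each coordinate of each $L_{i,c}$, add the polynomial $\Pi$ of an independent lock for $Z_{i,c}$. Let $\zeta$ collect the lists of all the locks.

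Draw $\mu_1,\dots,\mu_{P-1}$ uniformly of degree less than $Pt$, and choose $\mu_P$ so that $\sum_j\mu_j=\mu$. The vector $\mathbf p$ consists of the locked labels, the auxiliary polynomials, $T$, and the shifted shares $\mu_j(Y+\xi_j)$.

**Decoding and size.** In the first round, the decoder reads $\mathbf p(x)$ and opens the locks on the labels $L_{i,x_i}$. It then computes $f(x)+\mu(x)$ by Lemma 3. The values at the points $x+\xi_j$ give $\mu(x)$.

If there are $M$ label polynomials, we may take $P_0=1+MJ\rho+s$. After padding $\mathbf p$ with zero polynomials, both $P_0$ and $\ell$ depend only on the architecture. The degree bounds in Lemmas 3 and 5 give the running time and part 3.

**What a remainder shows.** Let $g^{(j)}(Y)=g(Y+\xi_j)$ and $g^*=\gcd_jg^{(j)}$. Then $g^*$ divides $g$, and its roots in $\mathcal X$ are exactly the covered inputs. We claim that for fixed $(L,T,\mu)$ of any degree, the law of $(\zeta,\mathbf p\bmod g)$ depends only on
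$$\big((L_{i,c}\bmod g_{i,c})_{i,c},\ T\bmod g,\ \mu\bmod g^*\big).\tag{3}$$

For the labels, this is Lemma 5. For the shares, the visible data are equivalent to $(\mu_j\bmod g^{(j)})_j$. Suppose that $\mu'\equiv\mu\bmod g^*$. By Bézout's identity,
$$\mu'-\mu=\sum_j\delta_j\qquad\text{with }g^{(j)}\mid\delta_j .$$
Reduce $\delta_1,\dots,\delta_{P-1}$ modulo $\prod_jg^{(j)}$ and absorb the differences into $\delta_P$. This preserves the divisibilities and makes $\deg\delta_j<Pt$ for $j<P$. The substitution $\mu_j\mapsto\mu_j+\delta_j$ now turns a random sharing of $\mu$ into a random sharing of $\mu'$ without changing the visible data. This proves the claim.

Finally, define $(\tilde\zeta,\tilde{\mathbf p})$ by applying the same locking and sharing steps to $(\tilde L,\tilde T,\tilde\sigma+\tilde f)$. The data (3) are a function of $[L,T,\mu]_g$. The relation $\succeq_\varepsilon$ is preserved when the same randomized map is applied to both sides, so Lemma 3 gives the inequality in part 2.

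In the ideal experiment, $f$ enters (3) only through $\tilde f\bmod g^*$. This remainder is determined by the values of $f$ on the inputs covered by $g$. ∎
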